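# Relaxing EJR+ Buys Exponential Robustness to Safe Free-Riding, and Hardly More

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degree of an approval-based committee rule is the number of other ballots a voter must know before dropping approved candidates can be safe and profitable. For $n$ voters and $k$ seats, Sinay and Gonen raise the quota to $q=dn/k$ and obtain a rule, $d$-RPAV, of degree at least $\lfloor dn/(k+2d-1)\rfloor$, which is less than one quota. Their rule satisfies $d$-EJR+, the axiom EJR+ with quota $q$. We bound the best degree among *all* deterministic rules satisfying this axiom.

For $3\le d\le k/2$, we construct an anonymous $d$-EJR+ rule of degree at least $\min\{n-4,\lfloor e^{d-3}q\rfloor\}$. For $n\ge k$, every $d$-EJR+ rule has degree at most $e^{O(d\log\log^* d)}q$, where $\log^*$ is the iterated logarithm. The relaxation needed to withstand knowledge of a constant fraction of a large electorate is therefore $\log k$, up to a factor $O(\log\log^* k)$. For fixed $1<d<4/3$, large $k$ and $n\ge k^2$, the best degree is within two of $3q$. Our rules are existence results, and we do not claim that they are neutral, monotone, efficient or computable in polynomial time.

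## 1 Introduction

A proportional rule gives less weight to voters who are already represented. A voter may therefore benefit from concealing her approval of a candidate who will win anyway. Peters [9] showed that, under mild conditions, no proportional approval-based committee rule eliminates this *free-riding*. Whether a cautious voter can exploit it depends on what she knows. Following Bu, Song and Tao [5], Hartman, Segal-Halevi and Tao [7] introduced the *RAT-degree*: the least number of other reports that an agent must see before some lie can help her and cannot hurt her.

Sinay and Gonen [11] applied this measure to free-riding. They placed the degree of Proportional Approval Voting (PAV) between $\lfloor n/(k+1)\rfloor$ and $\lceil n/k\rceil$. They also introduced $d$-RPAV, which represents cohesive groups of size $dn/k$ and has degree at least $\lfloor dn/(k+2d-1)\rfloor$. This exchange rate is at most linear in $d$. They ask whether it is optimal, and for an upper bound that covers every rule with a relaxed proportionality guarantee.

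We study this question for EJR+, the strengthening of Extended Justified Representation [1] due to Brill and Peters [4]. Sinay and Gonen pose it for a weaker axiom. However, PAV and the Method of Equal Shares [10] satisfy EJR+ [4], and $d$-RPAV satisfies its relaxation $d$-EJR+ (Observation 1). We thus ask how far $d$-RPAV can be improved without losing this guarantee. Let $\Delta_d$ be the largest degree of a deterministic $d$-EJR+ rule, and let $q=dn/k$.

### Our Contributions

**Three quotas for small relaxations.** For fixed $1<d<4/3$, large $k$ and $n\ge k^2$, we show that $|\Delta_d-3q|<2$, with $\Delta_d=3q-1$ when $q$ is an integer (Theorems 1 and 2). The upper bound also holds at $d=1$ when $k\ge3$ divides $n$. In that case no EJR+ rule beats PAV by much more than a factor of three in large elections.

**An exponential exchange rate.** For $3\le d\le k/2$ and $n\ge k$, Theorems 3 and 4 give
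$$\min\{n-4,\ \lfloor e^{d-3}q\rfloor\}\ \le\ \Delta_d\ \le\ e^{O(d\log\log^* d)}\,q .$$
The guarantee of [11] can thus be improved exponentially, and our exponent is optimal up to a factor $O(\log\log^*d)$. With $k=100$ and $d=6$, for example, the guarantee rises from $\lfloor 6n/111\rfloor$ to $n-4$.

**Technique.** Both directions rest on one constraint. If a voter can ensure the election of her *entire* ballot by dropping part of it, a robust rule must elect that ballot when she is truthful. For the upper bounds, we apply this constraint repeatedly until the same voters have claimed too many seats. For the constructions, we show that a harmonic budget per voter pays for all such claims, and we make every other drop risky.

Several ingredients have precedents. Restoring ballots one voter at a time is used in [9]. The profile behind Theorem 1 resembles one used for budget division by Aziz, Lederer and Vollen [2]. Our payments are in the spirit of priceability [10]. Raising the degree by making the outcome highly sensitive to unknown reports is an idea of [7]. Yoshimura [12] does this with a modular sum for single-winner tops-only rules, and also proves axiomatic upper bounds in that setting.

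### Organization

Section 2 gives the definitions. Section 3 treats small $d$, and Section 4 treats general $d$. The appendix contains complete proofs.

## 2 Preliminaries

### 2.1 Problem Definition

We use the model of [11]. There are $n$ voters, a set $C$ of $m$ candidates, and $k<m$ seats. A *ballot* is a nonempty proper subset of $C$, and a *committee* is a $k$-subset of $C$. A *rule* $\mathcal R$ maps each profile $P=(P_1,\dots,P_n)$ to one committee. All our results hold for every $m>k$.

For real $d\ge1$, the rule $d$-RPAV selects a committee $W$ maximizing $\sum_i\sum_{j=1}^{|P_i\cap W|}d/(j+d-1)$. For $d=1$ this sum is the *PAV score*.

### 2.2 Notation

Throughout, $q=dn/k$ and $H(r)=1+\frac12+\dots+\frac1r$. We write $\log^*x$ for the number of times $\log_2$ must be applied to $x$ to reach a value of at most $1$.

A *partial profile* $Q$ assigns ballots to some or all of the voters. A *completion* of $Q$ is a profile extending it. For a given rule, $\mathrm{Sure}(Q)$ is the set of candidates elected in every completion of $Q$.

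### 2.3 Definitions of Vulnerability and Degree

**Definition 1 ([11]).** Let voter $i$ have ballot $P_i$ and know the ballots $P_F$ of a set $F$ of other voters. A *drop* is a ballot $A_i\subsetneq P_i$. It is *safe* if
$$\mathcal R(A_i,P_F,P_{\overline F})\cap P_i\ \supseteq\ \mathcal R(P_i,P_F,P_{\overline F})\cap P_i$$
for all ballots $P_{\overline F}$ of the remaining voters. It is *profitable* if this inclusion holds strictly for some $P_{\overline F}$. The *degree* $\deg(\mathcal R)$ is the least $|F|$ for which some choice of $i,P_i,P_F$ admits a safe and profitable drop. It is $n$ if there is no such choice.

This is the S-RASProof-DC degree of [11].

### 2.4 Definitions of Proportionality

**Definition 2 ($d$-EJR+; see [4, 6]).** A candidate $c\notin W$ *witnesses a violation* of $W$ at level $\ell\in\{1,2,\dots\}$ if at least $\ell q$ voters approve $c$ and approve fewer than $\ell$ members of $W$ each. A committee without violations satisfies *$d$-EJR+*, as does a rule that always selects such a committee. We apply this definition to partial profiles with the same $q$.

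Our upper bounds need only the following weaker property. Its case $\ell=1$ is the $\frac1d$-proportionality of [11].

**Definition 3.** A rule satisfies *extended $\frac1d$-proportionality* if it elects $c$ whenever, for some integer $\ell\ge 1$, at least $\ell q$ voters approve $c$ on ballots of size at most $\ell$.

If such a candidate lost, it would witness a violation at level $\ell$. Hence $d$-EJR+ implies Definition 3.

**Observation 1.** *The $d$-RPAV rule satisfies $d$-EJR+.*

This follows from the usual swap argument [1, 4, 11]. Adding a witness $c$ to the winning committee $W$ gains at least $\ell q\cdot d/(\ell+d-1)\ge q$. A voter who approves $r\ge1$ members of $W\cup\{c\}$ adds $rd/(r+d-1)\le d$ to the sum of their marginal contributions, so this sum is at most $kq$. Some member of $W$ therefore contributes less than $q$, and replacing it by $c$ raises the score.

## 3 The Optimal Degree Near the Exact Quota

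We begin with a vulnerability bound that applies to every rule satisfying Definition 3.

**Theorem 1.** *Let $K'=\lfloor n/\lceil q\rceil\rfloor$. If $K'+\lfloor K'/3\rfloor>k$, then every rule satisfying extended $\frac1d$-proportionality has degree at most $3\lceil q\rceil-1$.*

*Proof sketch.* Three quotas of voters approve $\{a,b_1\}$, $\{a,b_2\}$ and $\{a,b_3\}$. Any two of them secure $a$, so the third can safely drop $a$ to secure its own candidate. A robust rule must therefore give four seats to three quotas. See Appendix B. ∎

Three spare seats suffice to match this bound.

**Theorem 2.** *If $1\le\lfloor k/d\rfloor\le k-3$, then some anonymous $d$-EJR+ rule has degree at least $\min\{n-4,\lceil 3q\rceil-1\}$.*

*Proof sketch.* Under our rule, fewer than three quotas secure at most two candidates. If a drop is needed to secure a pair, then two disjoint quotas pay for that pair. All such pairs fit into one $d$-EJR+ committee, so we always elect them. See Appendix B. ∎

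For fixed $1<d<4/3$, large $k$ and $n\ge k^2$, both theorems apply and give $|\Delta_d-3q|<2$.

**Example 1.** Let $k=15$ and $d=5/4$, and let $12$ divide $n$. Then $q=n/12$ and $K'=\lfloor k/d\rfloor=12$. The best degree is exactly $n/4-1$, whereas the guarantee for $d$-RPAV is $\lfloor 5n/66\rfloor$.

## 4 Relaxing Proportionality for an Exponentially Higher Degree

Once $d\ge3$, each further unit of relaxation multiplies our guarantee by a constant, until it reaches $n-4$.

**Theorem 3.** *If $3\le d\le k/2$, then some anonymous $d$-EJR+ rule has degree at least $\min\{n-4,\lfloor e^{d-3}q\rfloor\}$.*

*Proof sketch.* Each seat costs $q$. A voter whose whole ballot is elected may pay $1,\frac12,\dots,\frac1L$ to approved candidates, in any order. There is a unique largest set that can be funded in this way. It occupies at most $H(L)k/d$ seats, so we can afford $L\approx e^{d-3}$. Restoring dropped candidates that belong to this set never reduces a payment. Moreover, fewer than $L+1$ quotas of known voters cannot secure any candidate outside it. See Appendix C. ∎

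No rule does much better.

**Theorem 4.** *Let $n\ge k$, $d\ge1$ and $J=\lceil 8d\rceil$. Every rule satisfying extended $\frac1d$-proportionality has degree less than $(4\log^*J)^{4J}\lceil q\rceil$.*

*Proof sketch.* We arrange quotas of voters in $J$ nested levels of districts. Each level claims half a seat per quota. To secure a district's candidates, its voters must drop all higher-level candidates, and those must stay secure while they do so. We therefore let voters also approve candidates of nearby districts. This forces an order of drops in which every district keeps three quarters of its support. The branching factors are chosen so that only $\log^*J$ different neighborhood sizes matter at any level. See Appendix C. ∎

**Corollary 1.** *For $k\ge11$, some anonymous $(3+\ln k)$-EJR+ rule has degree at least $n-4$. Conversely, for fixed $\varepsilon>0$ and $n\ge k$, a $d$-EJR+ rule of degree at least $\varepsilon n$ requires $d=\Omega(\log k/\log\log^*k)$ as $k\to\infty$.*

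The first claim is Theorem 3 with $e^{d-3}=k$. For the second, Theorem 4 and $\lceil q\rceil\le2q$ give $2d(4\log^*J)^{4J}>\varepsilon k$, and we take logarithms.

## 5 Conclusions and Future Work

Among $d$-EJR+ rules, the best degree is about three quotas for $d$ slightly above $1$. It then grows at least exponentially in $d$ until it reaches $n-4$, and at most barely faster.

Three questions remain. First, we do not know whether the factor $\log\log^*d$ in the exponent is necessary. Second, Theorem 2 needs spare seats, so at $d=1$ a gap of about three remains between PAV and Theorem 1. Third, our rules create risk through an artificial checksum. They show that anonymity and approximate proportionality alone do not imply the $n/2$ ceiling that Sinay and Gonen conjecture for reasonable rules. It is open how much of the exponential gain survives under monotonicity or efficiency (see [8] for these axioms).

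## A Lemmas Used in Both Sections

The upper bounds use robustness only through the following lemma.

**Lemma 1.** *Let $Q'$ be a partial profile on at most $\deg(\mathcal R)$ voters, and let $B\subseteq\mathrm{Sure}(Q')$ be a ballot. Obtain $Q$ by replacing some ballots contained in $B$ by $B$. Then $B\subseteq\mathrm{Sure}(Q)$.*

*Proof.* By induction, it suffices to replace one ballot $A_i\subsetneq B$. Suppose that $i$ has true ballot $B$ and knows the other ballots of $Q'$. Reporting $A_i$ always elects all of $B$, so this drop is safe. She knows fewer than $\deg(\mathcal R)$ ballots, so it is not profitable. Hence reporting $B$ also always elects all of $B$. ∎

For the constructions, call a ballot *long* if it has at least $m-2$ members, and *short* otherwise. A long ballot contains at least $k-2$ members of every committee, and every violation has level at most $\lfloor k/d\rfloor$. Under the hypotheses of Theorems 2 and 3, long ballots therefore never take part in a violation.

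**Lemma 2.** *Let $k\ge4$ and $s\le n-4$. Let $\Gamma$ assign to each partial profile a nonempty set of committees that depends only on its multiset of short ballots. Write $\Gamma^\cap(Q)$ for the intersection of these committees. Suppose that:*

- **(G1)** *If $Q$ has at most $s$ voters, then $|\Gamma^\cap(Q)|\le k-3$, and every candidate belongs to some member of $\Gamma(Q)$.*
- **(G2)** *If $|F|<s$ and $A_i\subsetneq P_i\subseteq\Gamma^\cap(A_i,P_F)$, then $P_i\subseteq\Gamma^\cap(P)$ for every completion $P$ of $(P_i,P_F)$.*

*Then some anonymous rule with $\mathcal R(P)\in\Gamma(P)$ for all $P$ has degree at least $s$.*

*Proof.* Identify $C$ with $\mathbb Z_m$ and fix an order of the committees. Define three checksums of a profile:

- $x\in\mathbb Z_m$ is the sum of the candidates missing from the ballots of size $m-1$.
- $y\in\mathbb Z_m$ is the sum of the candidates missing from the ballots of size $m-2$, plus the total size of the short ballots.
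- $z\in\mathbb Z_3$ is the number of ballots of size $m-1$ plus twice the number of size $m-2$.

If $z=0$ and $y=0$, select the first member of $\Gamma(P)$ that omits $x$. If $z=0$ and $y\ne0$, select the first that contains $x$. If $z\neq0$, or if the requested member does not exist, select the first member of $\Gamma(P)$.

Any four or more voters can set $(x,y,z)$ arbitrarily with long ballots. Indeed, giving one, two or three of them ballots of size $m-2$, and the rest ballots of size $m-1$, realizes every $z$. One ballot of size $m-1$ then sets $x$. One of size $m-2$ sets $y$, because every residue is a sum of two distinct residues.

Consider a drop $A_i\subsetneq P_i$ with $|F|<s$, and put $S=\Gamma^\cap(A_i,P_F)$. At least four voters are unknown, and giving them long ballots does not change $\Gamma$.

*Case 1: $P_i\subseteq S$.* By (G2), truthful voting always elects all of $P_i$. The drop is not profitable.

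*Case 2: $P_i\not\subseteq S$ and $P_i$ is short.* Pick $c\in P_i\setminus S$. Choose long unknown ballots so that the checksums under $A_i$ are $(c,0,0)$. Then $c$ loses. Under $P_i$ the checksums are $(c,|P_i|-|A_i|,0)$, whose middle entry is nonzero, so $c$ wins by (G1). The drop is not safe.

*Case 3: $P_i$ is long.* Let $W_0$ be the first member of $\Gamma(P_i,P_F)$. Since $|W_0\cap P_i|\ge k-2>|S|$, there is a candidate $c\in(W_0\cap P_i)\setminus S$. Again arrange the checksums $(c,0,0)$ under $A_i$, so that $c$ loses. The ballots $P_i$ and $A_i$ contribute differently to $z$. Truthful voting therefore gives $z\ne0$ and elects $W_0\ni c$. The drop is not safe. ∎

The next lemma is the standard marginal-contribution argument [1, 4]. A penalized PAV score also appears in [3].

**Lemma 3.** *For any $n'$ ballots and any $C'\subseteq C$, there is a set $Y\subseteq C'$ with $|Y|\le n'/q$ such that no member of $C'$ witnesses a violation of any committee $W\supseteq Y$.*

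*Proof.* Take a largest $Y\subseteq C'$ that maximizes its PAV score minus $q|Y|$. Each member has marginal contribution at least $q$, and these contributions sum to at most $n'$. Adding any other member of $C'$ gains less than $q$. A witness at level $\ell$ would gain at least $\ell q/\ell=q$. ∎

Now fix positive integers $L$ and $\kappa$. Let $w(r)=1/r$ for $1\le r\le L$, and $w(r)=0$ for $r>L$. In the next definition, voters with long ballots are ignored.

**Definition 4.** Voter $i$ is an *insider* of $S\subseteq C$ if $Q_i\subseteq S$. Suppose that each insider ranks her ballot. Given $X\supseteq S$, voter $i$ *pays* to each $c\in Q_i\cap S$ the amount
$$\begin{cases}w(\text{rank of }c\text{ in }Q_i)&\text{if $i$ is an insider of $S$,}\\ w(|Q_i\cap X|)&\text{otherwise.}\end{cases}$$
The set $S$ is *funded* in $Q$ if $|S|\le\kappa$ and there are rankings such that, for every $X\supseteq S$ with $|X|\le\kappa$, every member of $S$ receives at least $q$.

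The empty set is funded. An insider has $Q_i\cap X=Q_i$, and $w$ is nonincreasing. Consequently:

$$\text{under any ranking, each payment of an insider is at least } w(|Q_i\cap X|).\tag{1}$$

**Lemma 4.** *Let $S$ and $S'$ be funded in $Q$.*

- *(a) $|S|\le H(L)k/d$.*
- *(b) $|S\cup S'|\le(H(L)+1)k/d$. If $|S\cup S'|\le\kappa$, then $S\cup S'$ is funded.*
- *(c) $S$ remains funded if voters are added, or if an insider enlarges her ballot to a short subset of $S$.*

*Proof.* (a) Take $X=S$. An insider pays at most $H(L)$ in total, and any other voter pays at most $1$. Thus $|S|q\le H(L)n$.

(b) Add the payments to $S$ in the funding of $S$, with $X=S$, and the payments to $S'\setminus S$ in the funding of $S'$, with $X=S'$. An insider of $S$ approves nothing in $S'\setminus S$, so she pays at most $H(L)$. Any other voter pays at most $1+H(L)$. This proves the size bound.

To fund the union, let insiders of $S$ keep their rankings for $S$. Let the other insiders of $S'$ keep their rankings for $S'$, and let any further insiders rank arbitrarily. Fix $X\supseteq S\cup S'$ with $|X|\le\kappa$. By (1), each member of $S$ receives at least what it receives for this $X$ in the funding of $S$. The same holds for $S'\setminus S$ and the funding of $S'$, since no insider of $S$ approves these candidates.

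(c) New voters pay nonnegative amounts. An insider appends her new candidates to the end of her ranking. ∎

## B Proofs for Section 3

In both upper bounds, a *block* consists of $\lceil q\rceil$ voters who cast the same ballot. We describe ballots using at least $k+1$ formal candidates, and map these onto a set of exactly $k+1$ actual candidates. This map preserves inclusions between ballots and does not increase their sizes. It thus suffices to show that the image of every formal candidate is elected, which is a contradiction. We suppress the map from the notation.

### Proof of Theorem 1

Suppose that $\deg(\mathcal R)\ge3\lceil q\rceil$. Since $K'\le k$, the hypothesis implies $k\ge K'\ge3$, so two-element sets are ballots.

Let $Q$ consist of three blocks with ballots $\{a,b_1\}$, $\{a,b_2\}$ and $\{a,b_3\}$. If block $j$ reports $\{b_j\}$ instead, Definition 3 makes $b_j$ sure with $\ell=1$ and makes $a$ sure with $\ell=2$. Lemma 1 gives $\{a,b_j\}\subseteq\mathrm{Sure}(Q)$. This holds for each $j$, so all four candidates are sure.

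Form $\lfloor K'/3\rfloor$ copies of $Q$ on disjoint voters and formal candidates. Give each remaining block a new singleton ballot. Every completion must elect all $K'+\lfloor K'/3\rfloor>k$ formal candidates, a contradiction. ∎

### Proof of Theorem 2

Put $K=\lfloor k/d\rfloor$ and $s=\min\{n-4,\lceil3q\rceil-1\}<3q$. Use Definition 4 with $L=1$ and $\kappa=k-1$.

**Step 1: Construction.** Let $\Psi(Q)$ be the union of all funded sets of size at most two. Every funded set has size at most $K$, and $K+2\le\kappa$. Adding these sets one at a time, Lemma 4(b) shows that $\Psi(Q)$ is funded. Let $\Gamma(Q)$ consist of the $d$-EJR+ committees that contain $\Psi(Q)$.

**Step 2: Nonemptiness and (G1).** Keep the $n'$ short ballots of $Q$, and replace the ballot of each insider of $\Psi(Q)$ by her top-ranked candidate. For these ballots, take a largest $Y$ maximizing its PAV score minus $q|Y|$, subject to $Y\supseteq\Psi(Q)$ and $|Y|\le K+1$.

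Every member of $Y$ has marginal contribution at least $q$. For members of $\Psi(Q)$ this is Definition 4 with $X=Y$, and for the others it follows from optimality. Hence $|Y|\le\lfloor n'/q\rfloor\le K$. The size constraint is slack, so adding any candidate gains less than $q$.

Insiders cannot take part in a violation of a committee $W\supseteq Y$, because they approve no loser. As in Lemma 3, every such $W$ therefore belongs to $\Gamma(Q)$. We can extend $Y$ to include or to omit any given candidate outside $Y$. This proves nonemptiness and (G1). It also shows that $|\Gamma^\cap(Q)|\le2$ when $Q$ has fewer than $3q$ voters.

**Step 3: Reducing (G2) to a pair.** Let $Q'=(A_i,P_F)$ have at most $s$ voters, with $A_i\subsetneq P_i\subseteq\Gamma^\cap(Q')$. By Step 2, we can write
$$A_i=\{b\},\qquad P_i=\{a,b\}=\Gamma^\cap(Q')\supseteq\Psi(Q').$$
If $\{a,b\}$ is funded in $Q'$, then Lemma 4(c) gives (G2). Assume that it is not, so that $|\Psi(Q')|\le1$.

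Call $c\in\{a,b\}$ *solid* if, for every $X\supseteq\{a,b\}$ with $|X|\le\kappa$, at least $q$ short ballots of $Q'$ meet $X$ in exactly $\{c\}$. A member of $\Psi(Q')$ is solid. The two candidates are not both solid, since the pair would then be funded.

We claim that $c\in\{a,b\}$ is solid if it has fewer than $2q$ supporters in $Q'$. Suppose that some $X$ shows otherwise. Then $c\notin\Psi(Q')$. Lemma 3 with $C'=C\setminus\{c\}$ gives a set $Y$ of size at most two. Extend $(X\setminus\{c\})\cup Y$ to a committee $W$ that omits $c$. Only $c$ can witness a violation of $W$, and only at level $1$. But a voter who approves $c$ and nobody in $W$ meets $X$ in exactly $\{c\}$, and fewer than $q$ short ballots do so. Thus $W\in\Gamma(Q')$, contradicting $c\in\Gamma^\cap(Q')$.

It follows that
$$\text{fewer than $q$ voters of $Q'$ approve $b$ but not $a$.}\tag{2}$$
Otherwise $a$ would have fewer than $2q$ supporters and be solid. At least $q$ voters would then approve $a$ but not $b$, making $b$ solid as well.

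**Step 4: Verifying (G2).** Let $P$ complete $(P_i,P_F)$, and let $W\in\Gamma(P)$. By (2), $b$ is not solid, so $\Psi(Q')\subseteq\{a\}$. Voter $i$ pays nothing to $a$ in $Q'$. Hence $\Psi(Q')$ is funded in $P_F$, and so $\Psi(Q')\subseteq\Psi(P)\subseteq W$.

A violation of $W$ in $Q'$ must involve $i$, since there is none in $P$. Its witness is therefore $b$. It would remain a violation in $P$ unless its level is $1$ and $a\in W$. In that case at least $q$ voters of $Q'$ approve $b$ but not $a$, contrary to (2). Thus $W\in\Gamma(Q')$, and $P_i\subseteq W$. Lemma 2 completes the proof. ∎

## C Proofs for Section 4

### Proof of Theorem 3

**Step 1: Construction.** Let $L\ge1$ be the largest integer with $H(L)\le d-2$. Then $d-2<H(L+1)\le1+\ln(L+1)$, so $L+1>e^{d-3}$. Put
$$\kappa=\lfloor k-k/d\rfloor,\qquad s=\min\{n-4,\lfloor e^{d-3}q\rfloor\}<(L+1)q .$$
By Lemma 4(b), the union of two funded sets has size at most $\kappa$ and is funded. Each $Q$ therefore has a funded set $\Phi(Q)$ containing all the others. By Lemma 4(a),
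$$|\Phi(Q)|\le k-2k/d\le k-4.\tag{3}$$
Let $\Gamma(Q)$ consist of the $d$-EJR+ committees that contain $\Phi(Q)$.

**Step 2: Any candidate can be included.** Take $Y$ from Lemma 3 with $C'=C$. For any candidate $c$, the set $\Phi(Q)\cup Y\cup\{c\}$ has size at most $k-k/d+1\le k$. Every committee containing it belongs to $\Gamma(Q)$.

**Step 3: Any unfunded candidate can be excluded.** Let $Q$ have at most $s$ voters, let $S=\Phi(Q)$, and let $c\notin S$. By (3) and $k/d\ge2$, the set $S\cup\{c\}$ has size at most $\kappa$. By maximality, it is not funded.

Keep the rankings that fund $S$, and let new insiders rank arbitrarily. By (1), all members of $S$ still receive at least $q$. Hence $c$ receives less than $q$ for some $X\supseteq S\cup\{c\}$ with $|X|\le\kappa$. Using (1) again,
$$\sum_{i:\ Q_i\text{ short},\ c\in Q_i}w(|Q_i\cap X|)<q.\tag{4}$$

Take $Y$ from Lemma 3 with $C'=C\setminus\{c\}$. The set $(X\setminus\{c\})\cup Y$ has at most $k$ members. Extend it to a committee $W$ that omits $c$. Then $W\supseteq S$, and only $c$ can witness a violation.

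Suppose that it does, at level $\ell$. Since $Q$ has fewer than $(L+1)q$ voters, $\ell\le L$. Each voter in the violation has a short ballot with $|Q_i\cap X|\le|Q_i\cap W|+1\le\ell$. She thus contributes at least $1/\ell$ to (4). There are at least $\ell q$ such voters, a contradiction. Hence $W\in\Gamma(Q)$.

**Step 4: Conclusion.** By Step 3, $\Gamma^\cap(Q)=\Phi(Q)$ whenever $Q$ has at most $s$ voters. Step 2 and (3) now give (G1).

For (G2), let $A_i\subsetneq P_i\subseteq S=\Phi(A_i,P_F)$. Both ballots are short by (3). By Lemma 4(c), $S$ is funded in every completion $P$ of $(P_i,P_F)$. Thus $P_i\subseteq\Phi(P)\subseteq\Gamma^\cap(P)$, and Lemma 2 applies. ∎

### Proof of Theorem 4

Steps 1 and 2 construct the ballots. Step 3 describes a process in which voters drop candidates, and Step 4 bounds the support that each district loses in it. Step 5 reverses the process using Lemma 1, and Step 6 counts seats.

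**Step 1: Branching factors.** Put $p=\log^*J$ and $g=4p$. Define
$$a_0=1,\qquad a_1=g^2,\qquad a_{r+1}=g^{a_r/g}\quad(r\ge1).$$
These are increasing powers of $g$. The numbers $x_r=a_r/g$ satisfy $x_1\ge4$ and $x_{r+1}=g^{x_r-1}\ge2^{x_r}$, so $a_p\ge J$.

For $1\le i<J$, let $r$ be the largest index such that $a_r$ divides $i$, and set $\beta_i=g\,a_{r+1}$. Here $r<p$. The $\beta_i$ are thus powers of $g$, each at least $g$, and take at most $p$ values. For $0\le h\le j<J$, put
$$t_j=2\beta_1\cdots\beta_j,\qquad M(j,h)=\max\{1,\beta_{h+1},\dots,\beta_j\},\qquad u(j,h)=\frac{t_j}{M(j,h)}.$$
Then $u(h,h)=t_h$, and $u$ is nondecreasing in $h$. It is also nondecreasing in $j$, because $u(j+1,h)/u(j,h)=\min\{M(j,h),\beta_{j+1}\}$. Since $u(j+1,j)=t_j$, we obtain
$$g\,u(j,h)\le u(j+1,h)\le t_j\qquad(h<j<J-1).\tag{5}$$

If $M(j,h)=g\,a_{r+1}$, then none of $h+1,\dots,j$ is divisible by $a_{r+1}$, so $j-h<a_{r+1}$. For fixed $j$, this value of $M$ therefore occurs for fewer than $a_{r+1}$ indices $h$. Hence
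$$\sum_{h<j}\frac1{M(j,h)}\le\frac pg=\frac14.\tag{6}$$

Finally, let $T=t_{J-1}$. Fewer than $J/a_r$ indices $i$ are divisible by $a_r$, so
$$\log_g\frac T2\le3J+\sum_{r=1}^{p-1}\frac J{a_r}\Big(1+\frac{a_r}g\Big)\le3J+\frac{2pJ}g=\frac72J.$$
Thus $T\le g^{4J}$. Assume toward a contradiction that $\deg(\mathcal R)\ge T\lceil q\rceil$. In particular, $T\lceil q\rceil\le n$, and so $T\le k$.

**Step 2: Districts and ballots.** We use blocks and formal candidates as in Appendix B. Number $T$ blocks from $0$ to $T-1$. For each $u\le T$ of the form $2g^r$, partition them into consecutive intervals of length $u$, called *cells*. Any two cells are nested or disjoint.

A *district of level $h$* is a cell of size $t_h$. Each district $D$ has its own set $E(D)$ of $|D|/2$ formal candidates. There are $JT/2$ of these in total.

Each block is at some *stage* $j\in\{0,\dots,J-1\}$. At stage $j$, block $v$ *supports* a district $D$ of level $h$ if $h\le j$ and $v$ and $D$ lie in a common cell of size $u(j,h)$. Its ballot $B_j(v)$ is the union of $E(D)$ over the districts it supports. By the monotonicity of $u$, ballots grow with the stage. By (6),
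$$1\le|B_j(v)|=\sum_{h\le j}\frac{u(j,h)}2\le\frac58t_j.\tag{7}$$
Since $t_j\le k<m$, these are valid ballots.

**Step 3: The dropping process.** A *position* consists of a stage for each block and a *target* district. Initially all blocks are at stage $J-1$, and the target is arbitrary.

In round $\tau$, let the target be $D_\tau$, of level $h_\tau$. If no block supporting $D_\tau$ has stage above $h_\tau$, the process stops. Otherwise, choose a supporting block $v_\tau$ of *highest stage*, call that stage $j_\tau$, and lower it to $j_\tau-1$. The next target may be any district that $v_\tau$ supported before this move. Stages only decrease, so the process ends.

**Step 4: Every district keeps most of its support.** We show that, in every reachable position, each district $D$ of level $j$ contains at most $t_j/4$ blocks of stage below $j$. This is trivial for $j=0$. Fix $j\ge1$ and a run of the process.

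An *episode* is a maximal sequence of consecutive rounds with $j_\tau\le j$. Every block that falls below stage $j$ moves in some episode. Consider an episode, and let $h$ be the highest level of its targets. Then $h<j$, because $h_\tau<j_\tau$ in every round.

Each mover $v_\tau$ in the episode shares a cell of size $u(j,h)$ with $D_\tau$. If round $\tau+1$ belongs to the episode, it also shares such a cell with $D_{\tau+1}$. Therefore *all movers and targets of the episode lie in one cell of size $u(j,h)$*.

If $j=J-1$, there is at most one episode. It moves at most $u(j,h)\le t_j/g\le t_j/4$ blocks, as required.

Now let $j<J-1$. Label the episode by the pair $(M(j,h),Z)$, where $Z$ is the cell of size $u(j+1,h)$ containing its movers and targets. We claim that *no two episodes have the same label*.

Suppose that an episode with highest level $h$ and a later one with highest level $h'$ have the same label. Since $M(j,h)=M(j,h')$, we have $u(j',h)=u(j',h')$ for all $j'\ge j$. Let $\tau$ be a round of the earlier episode with $h_\tau=h$. Let $\pi$ be the round just before the later episode, so that $\pi>\tau$ and $j_\pi>j$.

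The block $v_\pi$ supported $D_{\pi+1}$, whose level is at most $h'$. The two therefore share a cell of size $u(j_\pi,h')=u(j_\pi,h)$. Both $D_{\pi+1}$ and $D_\tau$ lie in $Z$, and $|Z|\le u(j_\pi,h)$, so this cell also contains $D_\tau$. Thus $v_\pi$ supports $D_\tau$ at stage $j_\pi$ and at all higher stages. In round $\tau$ its stage was at least $j_\pi>j\ge j_\tau$. This contradicts the choice of $v_\tau$ and proves the claim.

If an episode moves a block of $D$, then its cell $Z$ lies inside $D$, by (5). For each value of $M(j,h)$, there are consequently at most $t_j/u(j+1,h)$ such episodes. Each moves at most $u(j,h)$ blocks, so by (5) they move at most $t_j/g$ blocks together. There are at most $p$ values of $M(j,h)$, giving a total of at most $pt_j/g=t_j/4$.

**Step 5: The target's candidates are always sure.** We prove by backward induction that, in every reachable position with target $D$, the set $E(D)$ is sure for the current ballots of the $T$ blocks.

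Suppose first that the process stops, and let $D$ have level $h$. Every block of $D$ at stage $h$ or higher supports $D$, so none is above stage $h$. By Step 4, the number $\ell$ of blocks of $D$ at stage exactly $h$ is at least $3t_h/4$. They contain at least $\ell q$ voters. By (7), all these voters approve $E(D)$ on ballots of size at most $\ell$. Definition 3 makes $E(D)$ sure.

Otherwise, a block $v$ supporting $D$ moves from stage $j$ to stage $j-1$. Every district it supported before the move is a possible next target. By induction, all of $B_j(v)$ is sure after the move. By Lemma 1, it is also sure before the move, and it contains $E(D)$.

The initial target was arbitrary. Hence all $JT/2$ formal candidates are sure when every block is at stage $J-1$.

**Step 6: Counting seats.** Take $G=\lfloor n/(T\lceil q\rceil)\rfloor\ge1$ copies of this partial profile, on disjoint voters and formal candidates. Since $n\ge k$, we have $q\ge1$ and $\lceil q\rceil\le2q$. Therefore
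$$G>\frac{n}{2T\lceil q\rceil}\ge\frac{k}{4dT}.$$
A completion of their union completes each copy. It must thus elect all
$$\frac{GJT}2>\frac{kJ}{8d}\ge k$$
formal candidates, whose images are $k+1$ distinct candidates. This contradiction shows that $\deg(\mathcal R)<T\lceil q\rceil\le(4\log^*J)^{4J}\lceil q\rceil$. ∎
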